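# A Second-Order Max-Flow Min-Cut Theorem for Energy Harvesting Networks with Link Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** One message is sent across a directed network of independent AWGN or regular discrete memoryless links. Each link has noiseless output feedback, its own i.i.d. light-tailed energy supply, and an energy buffer of size at least $n^{1/4+\gamma}$, where $n$ is the blocklength and $\gamma>0$. We find the exact second-order coding rate for every topology when the buffers are $o(\sqrt n)$. We also find it for every topology when the buffers are much larger than $\sqrt n$ and all energy constraints are active. For relay chains we find it at the intermediate buffer sizes as well. The rate is a quantile of a Brownian minimum cut that moves through the network during the block. For $m$ identical hops with small buffers, the limit law is that of the smallest eigenvalue of an $m\times m$ GUE matrix. On hops with active energy constraints, buffers of order $\sqrt n$ reduce the backoff coefficient from order $\sqrt m$ to order $\log m$.

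## I. Introduction

An energy harvesting (EH) transmitter can spend only the energy that has already arrived. With an unlimited buffer this costs no capacity [2], [3], so its effect must be sought at finite blocklength. Following [4], Shenoy and Sharma [1] bounded the backoff from capacity on both sides by multiples of $\sqrt n$, for additive white Gaussian noise (AWGN) channels and discrete memoryless channels (DMCs). Refinements appear in [5], [6], but the coefficients there do not match. The authors of [1], motivated by sensor networks, asked for matching bounds. They also conjectured that a more variable supply lowers the rate.

In a sensor network there is a second causality constraint: a relay can forward only what it has already heard. Throughput under both constraints has been optimized for deterministic rate functions [7], [8]. The capacity of a network of independent noisy links is its minimum cut [9], [10]. Finer asymptotics have been studied in particular settings, such as zero-rate exponents of two hops [11] and the Gaussian broadcast channel [12]. We know of no exact second-order rate for general multihop networks of Gaussian or discrete links.

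The closest earlier results concern packets. Random linear coding makes an erasure line behave like a series of queues [13], and attains the minimum cut of the time-expanded graph [14]. Glynn and Whitt [15] found the Brownian limit of queues in series, and [16], [17] identified it with an extreme eigenvalue of the Gaussian unitary ensemble (GUE). In those models a node receives intact packets and has no energy to manage.

### A. Main Contributions

We give a converse for arbitrary relay operations and a scheme that meets it in the cases listed in Theorem 1. The assumptions, including feedback on each link, are stated in Section II.

Three features distinguish the result from the single-link case.

1. When several cuts are minimal, as in a chain of identical nodes, fixed cuts need not give the right answer. The cut must be allowed to advance towards the destination at random times.
2. A link that joins the cut late may bring a full buffer with it. Buffer sizes therefore appear as tolls for moving the cut.
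3. The limit law is in general not Gaussian. The GUE law holds even for ordinary binary symmetric hops with feedback and no energy constraint.

For $\varepsilon\le1/2$, we also confirm the variance conjecture of [1] at second order in all the cases that we solve.

Several ingredients are borrowed. The converse builds on the meta-converse [18] and on the martingale treatment of feedback, as in [19]. The link codes adapt Schalkwijk–Kailath coding [20], used for streaming as in [21], and posterior matching with random rotations [22], [23]. The network code uses the random mapping argument of [9]. The energy policy for chains is a token bucket [24].

## II. Preliminaries

### A. Basic notation

Logarithms are natural and $\Phi$ is the standard normal distribution function. Constants $K,c>0$, and those implicit in $O(\cdot)$, do not depend on $n$. An event is *overwhelming* if it fails with probability $O(n^{-a})$ for every $a$. All such bounds below are uniform, so polynomially many of these events may be intersected. We put $0\cdot\infty=0$.

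### B. EH-AWGN and EH-DMC links

A link has a memoryless channel $W$, an energy function $\Lambda\ge0$ and a buffer of size $B\in(0,\infty]$. Its energy arrivals $E_t\ge0$ are i.i.d. with mean $P>0$ and variance $\sigma^2$, and $\mathbb E e^{aE_1}<\infty$ for some $a>0$. The inputs must satisfy

$$\Lambda(X_t)\le S_{t-1}+E_t,\qquad S_t=\min\{S_{t-1}+E_t-\Lambda(X_t),B\},\qquad S_0=0.\tag{1}$$

An *EH-AWGN link* has $Y=X+Z$ with $Z\sim\mathcal N(0,1)$, and $\Lambda(x)=x^2$. An *EH-DMC link* has finite alphabets and a symbol of zero energy.

Let $C>0$ be the largest mutual information subject to $\mathbb E\Lambda(X)\le P$. Let $P^*$ attain it, with output law $Q$. The Kuhn–Tucker conditions give $\lambda\ge0$ such that

$$D(W(\cdot|x)\|Q)\le C+\lambda(\Lambda(x)-P),\tag{2}$$

with equality on the support of $P^*$.

We assume that each DMC is *regular*. This means that its rows are linearly independent and that it is of one of two kinds:

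- *active*: $\lambda>0$ and $\Lambda$ is not constant on the support of $P^*$;
- *slack*: $\mathbb E_{P^*}\Lambda<P$, so that $\lambda=0$.

Given independent rows, this excludes only finitely many values of $P$. A DMC with $\Lambda\equiv0$ is slack. AWGN links count as active.

Define

$$\imath(x,y)=\log\frac{W(y|x)}{Q(y)},\qquad \xi(x,y)=\imath(x,y)-D(W(\cdot|x)\|Q),\qquad \nu(x)=\mathbb E[\xi^2\mid X=x],$$

$$V^0=\mathbb E_{P^*}\nu(X),\qquad V=V^0+\lambda^2\sigma^2.$$

We assume $V>0$. For an AWGN link,

$$\lambda=\frac1{2(1+P)},\qquad \xi=\lambda\big(2XZ-P(Z^2-1)\big),\qquad V=\frac{2P(P+2)+\sigma^2}{4(1+P)^2}.\tag{3}$$

This $V$ is the constant in the AWGN converse of [1].

### C. Networks and codes

The network is a finite directed graph with node set $\mathcal V$, a source and a destination. Cycles are allowed, and every node has a path to the destination. Each edge $e$ is a link as above, with its own supply and buffer, and its parameters carry the subscript $e$. All noises and arrival processes are independent.

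The source holds a message $U$, uniform on $\{1,\dots,M\}$. In slot $t$, each node chooses the inputs of its outgoing links from the following data:

- the outputs before $t$ of its incoming and outgoing links;
- the arrivals up to $t$ on its outgoing links;
- the message, if it is the source.

The destination outputs $\hat U$ after slot $n$. Let $M^*(n,\varepsilon)$ be the largest $M$ attainable with maximal probability of error at most $\varepsilon$. The results also hold for average error.

### D. Cuts, sweeps and the main theorem

A *cut* is a set $A$ of nodes containing the source but not the destination. The links leaving it form $\partial A$. Let

$$C^*=\min_A\sum_{e\in\partial A}C_e .$$

A link is *critical* if it leaves some minimum cut.

A *sweep* $\pi$ of $[0,T]$ is a chain of cuts $A_1\subsetneq\dots\subsetneq A_p$ with times $0=t_0\le\dots\le t_p=T$. It uses $A_i$ during $(t_{i-1},t_i]$. It is *tight* if all its cuts are minimum cuts. For a family of functions $x=(x_e)$, put

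$$\pi[x]=\sum_{i=1}^p\sum_{e\in\partial A_i}\big(x_e(t_i)-x_e(t_{i-1})\big),\qquad \mathrm{late}(\pi)=\Big(\bigcup_i\partial A_i\Big)\setminus\partial A_1 .$$

A link lies in $\partial A_i$ for consecutive values of $i$. In discrete time the $t_i$ are integers, and there are $O(n^{|\mathcal V|})$ sweeps of $[0,n]$.

Let $G_e$ be independent Brownian motions with $\operatorname{Var}G_e(1)=V_e$. For tolls $\beta_e\in[0,\infty]$, define

$$\Xi(\beta)=\min_{\pi\text{ tight sweep of }[0,1]}\Big\{\pi[G]+\sum_{e\in\mathrm{late}(\pi)}\beta_e\Big\}.\tag{4}$$

Adding the drift $xC_e/C^*$ to each $G_e$ adds $x$ to $\Xi$. By the Cameron–Martin theorem, the law of $\Xi$ is equivalent to all its translates. Its distribution function is therefore continuous and strictly increasing. Let $r_\varepsilon(\beta)$ be its $\varepsilon$-quantile.

**Theorem 1.** *Consider a network with link feedback as above. Suppose that $B_e=B_e(n)\ge n^{1/4+\gamma}$ for some $\gamma>0$, and that $\lambda_eB_e/\sqrt n\to\beta_e\in[0,\infty]$, for every link. Fix $0<\varepsilon<1$ and put $R_n=(\log M^*(n,\varepsilon)-nC^*)/\sqrt n$.*

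1. *(Achievable bound) We have $\liminf R_n\ge r_\varepsilon(0)$. If all $\beta_e=\infty$, or if the network is a directed path, then $\liminf R_n\ge r_\varepsilon(\beta)$.*
2. *(Converse bound) We have $\limsup R_n\le r_\varepsilon(\beta)$.*

*Consequently*

$$\log M^*(n,\varepsilon)=nC^*+\sqrt n\,r_\varepsilon(\beta)+o(\sqrt n)\tag{5}$$

*in each of these cases: (a) all $\beta_e=0$; (b) all $\beta_e=\infty$; (c) the network is a directed path; (d) all minimum cuts have the same set of leaving links.*

In case (b), a sweep with finite toll never changes its link set. Thus

$$\Xi=\min_{A\text{ minimum cut}}\ \sum_{e\in\partial A}G_e(1).\tag{6}$$

In case (d), $\Xi$ does not depend on $\beta$, and $r_\varepsilon=(\sum_{e\in\partial A}V_e)^{1/2}\Phi^{-1}(\varepsilon)$.

Achievability is proved in Sections III–V and the converse in Section VI.

### E. The fluctuation process

Both proofs use the processes

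$$J_e(t)=\sum_{s\le t}\imath_e(X_{e,s},Y_{e,s}),\qquad w_e(t)=\sum_{s\le t}\big[\xi_e(X_{e,s},Y_{e,s})+\lambda_e(E_{e,s}-P_e)\big].$$

Define $\Xi_n$ by (4), using integer sweeps of $[0,n]$, the paths $w_e$ and the tolls $\lambda_eB_e$. Let $\mathcal T_n$ be the event that

$$\Big|\sum_{s\le t}\nu_e(X_{e,s})-tV_e^0\Big|\le n^{4/5}\quad\text{for all critical }e\text{ and all }t\le n.\tag{7}$$

**Lemma 1.** *For any causal choice of inputs there are processes $\tilde w_e$, equal to $w_e$ on $\mathcal T_n$, such that $n^{-1/2}\tilde w_e(\lfloor n\,\cdot\rfloor)\Rightarrow G_e$ jointly over the critical links. In particular,*

$$\limsup\Pr[\mathcal T_n,\ \Xi_n\ge r\sqrt n]\le\Pr[\Xi(\beta)\ge r].$$

*If $\Pr[\mathcal T_n]\to1$, then $\Xi_n/\sqrt n\Rightarrow\Xi(\beta)$.*

The proof is in Appendix A.

## III. Streaming over an EH-AWGN Link

A relay that waits for blocks of length $L$ loses order $L$ through delay. It also pays an overhead on each of $n/L$ blocks. These two losses cannot both be $o(\sqrt n)$. We therefore use long frames, inside which bits enter and leave the link continuously.

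We may assume $\gamma\le1/8$. Put

$$n_0=\lceil n^{1/2-\gamma/2}\rceil,\qquad F=\lfloor n^{1/2-\gamma}\rfloor,\qquad L=\lfloor (n-2n_0)/F\rfloor,$$

$$\ell=\lceil n^{\gamma/8}\rceil,\qquad h=\ell\sqrt L,\qquad H=\ell h .$$

Then

$$h=o(H),\qquad H=o(\min\{B_e,n_0,L\}),\qquad F\ell^2=o(n_0),\qquad Fh=O(n^{3/4}).$$

In this section and the next we drop the link subscript.

**Lemma 2.** *Fix $K_0$. On an active link let $|q-P|\le K_0h/L$, and on a slack link let $q=\mathbb E_{P^*}\Lambda$. Ignore (1), and give the transmitter a sequence of independent fair bits. There is a feedback scheme with shared randomness whose inputs satisfy (2) with equality, and for which the following hold for all $t\le L$ on an overwhelming event.*

1. *After slot $t$ the receiver correctly declares the first $k(t)$ bits, where $k(t)\log2=J(t)+O(\ell^2)=Ct+O(h)$.*
2. *The input $X_t$ can be computed using only the first $(Ct+Kh)/\log2$ bits.*
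3. *We have $|\sum_{s\le t}\Lambda(X_s)-qt|\le h$, $\ |\sum_{s\le t}\xi_s|\le h$, and $\sum_{s\le t}\nu(X_s)=tV^0+O(h)$.*

*Proof for AWGN links.* Let $\Theta\in[0,1)$ have the bits as its binary digits. Put $\alpha=\sqrt{1+q}$ and $k_t=\lceil t\log_2\alpha\rceil$. Let $\Theta_t$ be $\Theta$ truncated to $k_t+\ell$ digits. Starting from $\hat\Theta_0=0$, use

$$X_t=\alpha^{t-1}(\Theta_t-\hat\Theta_{t-1}),\qquad \hat\Theta_t=\hat\Theta_{t-1}+\alpha^{1-t}\frac{q}{1+q}Y_t .$$

Property 2 is immediate. Also $|X_1|\le1$ and

$$X_{t+1}=\alpha^{-1}(X_t-qZ_t)+\eta_t,\qquad|\eta_t|\le2^{-\ell}.\tag{8}$$

On the overwhelming event $\max_t|Z_t|\le\ell^{1/4}$, this gives $|X_t|=O(\ell^{1/4})$. Hence $|\Theta-\hat\Theta_t|\le2^{-k_t+\ell/2}$.

The receiver declares the first $(k_t-\ell)^+$ digits of $\hat\Theta_t$. These are wrong only if $\Theta$ lies within $2^{-k_t+\ell/2}$ of a multiple of $2^{-k_t+\ell}$. That has probability $O(2^{-\ell/2})$.

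Squaring and summing (8) yields

$$\sum_{s\le t}X_s^2=q\sum_{s\le t}Z_s^2-2\sum_{s\le t}X_sZ_s+O(\ell).\tag{9}$$

By truncation and Azuma's inequality, the partial sums of $Z_s^2-1$ and of $X_sZ_s$ are $O(\ell^{3/4}\sqrt L)=o(h)$ on an overwhelming event. Since $\nu(x)$ is affine in $x^2$, property 3 follows. Finally, (3) and (9) give

$$J(t)=Ct+\lambda(q-P)\sum_{s\le t}Z_s^2+O(\ell)=t\log\alpha+O(h^2/L).$$

As $h^2/L=\ell^2$, this proves property 1. ∎

## IV. Streaming over an EH-DMC Link

*Proof of Lemma 2 for DMCs.* On an active link, regularity gives an input law $P_q=P^*+O(|q-P|)$ with mean energy $q$ and the same support as $P^*$. On a slack link take $P_q=P^*$. Let $Q_q=P_qW$.

Divide the circle $[0,1)$ into intervals, called cells, of lengths $P_q(x)$. Let $x(a)$ be the label of the cell containing $a$, and define

$$f_y(a)=\int_0^a\frac{W(y|x(a'))}{Q_q(y)}\,da'.$$

Start at the point $\Theta$ of Section III. In each slot, rotate the current point by a fresh shared uniform angle and send the label of its cell. Then apply $f_{Y_t}$.

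The rotated points are i.i.d. uniform, so the pairs $(X_t,Y_t)$ are i.i.d. with law $P_q\times W$. Hoeffding's inequality gives property 3. It also gives, on an overwhelming event,

$$J_q(t):=\sum_{s\le t}\log\frac{W(Y_s|X_s)}{Q_q(Y_s)}=J(t)+O(\ell^2)=Ct+O(h).$$

Here we used that $\log(Q_q(Y_s)/Q(Y_s))$ has size $O(h/L)$ and mean $O(h^2/L^2)$. We may also assume that no rotated point is within $e^{-\ell}$ of a cell boundary.

**Finite precision.** Let $|\Theta'-\Theta|\le e^{-Ct-Kh}$, with $K$ large. By induction, after $s<t$ steps the two orbits are at distance $|\Theta'-\Theta|e^{J_q(s)}<e^{-\ell}$. They therefore visit the same cells. This proves property 2.

**Decoding.** By Bayes' rule, the posterior density of $\Theta$ is the derivative of the composed circle map. Its value at the true point is $e^{J_q(t)}$. The posterior mass of an interval is the length of its image arc.

The receiver declares the longest prefix whose posterior probability is at least $1-e^{-\ell}$. This prefix is wrong with probability at most $e^{-\ell}$. Within its dyadic interval, the points of density below $2^{k(t)}e^{-\ell}$ have posterior mass at most $e^{-\ell}$. So, on an overwhelming event, the prefix is correct and $k(t)\log2\le J_q(t)+\ell$.

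For the reverse inequality, fix $k$. Let $z_t$ be the posterior probability of the true prefix of length $k$. Condition on that prefix and on the past outputs and rotations. We claim that

$$\mathbb E\Big[\sqrt{(1-z_{t+1})/z_{t+1}}\ \Big|\ \text{prefix, past}\Big]\le(1-c)\sqrt{(1-z_t)/z_t}.\tag{10}$$

This is trivial if $z_t=1$. Otherwise, given the next rotation, the multiplying factor is $\sum_y\sqrt{\mu W(y)\,\mu'W(y)}$. Here $\mu$ and $\mu'$ are the label distributions on the image arc and on its complement.

Let $a\le1/2$ be the length of the smallest cell, and let $z\le1/2$ be the length of the shorter arc. With probability $a/8$, that arc starts within $a/8$ after the end of this cell. Their overlap is then zero if $z\le1/4$, and at most $a/8\le az/2$ otherwise. So the masses that $\mu$ and $\mu'$ give to this cell differ by at least $a/2$. The rows of $W$ are independent, so $\mu W$ and $\mu'W$ are a fixed distance apart. This proves (10).

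Let $\tau_k$ be the first time at which $z_t\ge e^{-\ell}$. For $K$ large, (10) and Markov's inequality show that $z_t\ge1-e^{-\ell}$ whenever $t\ge\tau_k+K\ell$. This holds for all $t\le L$ and $k=O(L)$ on an overwhelming event.

Before $\tau_k$, each rotated image arc lies inside one cell, so $z_t=2^{-k}e^{J_q(t)}$. Thus $J_q(t)\ge k\log2$ implies $\tau_k\le t$. The increments of $J_q$ are bounded, so $k(t)\log2\ge J_q(t)-O(\ell)$. This proves property 1. ∎

## V. Finite Blocklength Achievability Bound for Networks

All nodes share randomness, which we remove at the end.

### A. Saving, transmission and reporting phases

Every link is silent for the first $n_0$ slots. On an overwhelming event each buffer then holds at least $H$. Restart the clock at this point.

The next $N=FL=n-O(n_0)$ slots form $F$ frames, common to all links. A frame begins with a header of $\ell$ slots, which carries $O(\log n)$ bits by repetition of two fixed symbols. The header announces $q$. The remaining slots run Lemma 2.

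Each link carries a bit stream, specified in Section V-C. A frame starts from the first bit left undeclared by the preceding frame. The transmitter knows this position through feedback. In each frame the stream is masked by adding a fresh shared sequence of fair bits modulo 2.

The last $n_0$ slots report to the destination how many bits were declared in each frame on each link. The reports total $O(F\log n)$ bits. Each bit is relayed by $\ell$ repetitions, preceded by $K\ell$ silent slots for harvesting. This takes $o(n_0)$ slots. All headers and reports succeed on an overwhelming event.

We analyze an ideal run, in which headers are correct, transmitters are handed their correct streams, and (1) is not enforced. The run is abandoned if one of the overwhelming events fails. We show that otherwise no transmitter lacks energy or bits. By induction on time, the real run then coincides with the ideal one. A real transmitter that lacks energy stays silent, so (1) always holds.

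### B. Power control

At the end of frame $k$, each transmitter chooses a *reserve* $\rho_e(k)$, measured in nats. We require

$$\rho_e(0)=0,\qquad 0\le\rho_e(k)\le\lambda_e(B_e-2H),\qquad|\rho_e(k)-\rho_e(k-1)|\le K_1h.\tag{11}$$

On an active link, let $\bar S(t)=H+\sum_{s\le t}(E_s-\Lambda(X_s))$. In frame $k+1$ use

$$q=P+\frac1L\Big\lfloor\bar S(kL)-H-\frac{\rho(k)}{\lambda}\Big\rfloor .$$

On an overwhelming event, all partial sums of $E_s-P$ within a frame have absolute value at most $h$. Lemma 2 then gives

$$\big|\bar S((k+1)L)-H-\rho(k)/\lambda\big|\le3h.\tag{12}$$

Inductively, $q$ stays in the range of Lemma 2 with $K_0=4+K_1/\lambda$. Within a frame $\bar S$ moves by $O(h)$, so it stays in $[H/2,B-H/2]$. By (1) the true buffer level is at least $\bar S$, and there is no outage.

On a slack link the net energy gain of each complete frame is positive. The net loss over any interval is $O(h)$, so again there is no outage.

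Let $D_e(kL)$ be $\log2$ times the number of bits delivered in the first $k$ frames. Extend it by

$$D_e(t)=D_e(kL)+C_e(t-kL),\qquad kL\le t<(k+1)L .$$

Both ends of the link know this function at the start of each frame.

By Lemma 2 and equality in (2), the increment of $D_e$ over a frame is $C_eL+\Delta w_e-\lambda_e\Delta\bar S_e+O(\ell^2)$. Summing and using (12), we obtain

$$D_e(t)=C_et+w_e(t)-\rho_e(\lfloor t/L\rfloor)+O(n_0).\tag{13}$$

Lemma 2 also gives, for $s\le t$,

$$|D_e(t)-D_e(s)-C_e(t-s)|\le Kh\,\big(1+(t-s)/L\big).\tag{14}$$

The left side of (7) is $O(Fh)$, so $\Pr[\mathcal T_N]\to1$.

### C. The network code

Define

$$k_e^-(t)=\max_{s\le t}\Big\lfloor\frac{(D_e(s)-H)^+}{\log2}\Big\rfloor,\qquad k_e^+(t)=\max_{s\le t}\Big\lceil\frac{D_e(s)+H}{\log2}\Big\rceil .$$

By Lemma 2, the receiver has the first $k_e^-(t)$ bits after slot $t$. The transmitter needs only the first $k_e^+(t)$ bits in slot $t+1$. By (14), both counts equal $D_e(t)/\log2+O(H)$, and $k_e^-(t)\le k_e^+(t-1)$.

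The *state* of the source is the message. The state of any other node at time $t$ consists of the first $k_e^-(t)$ bits of each incoming link $e$.

Bit $i$ of link $e=(u,v)$ is generated at the first time $t$ with $k_e^+(t)\ge i$. It is a function of the state of $u$ at that time. These functions are uniformly random and independent over $(e,i)$. Every bit is thus available when needed.

In the ideal run, the bits scheduled for a frame are determined before its mask is drawn. Pad them with zeros before masking. The masked bits are then fresh fair bits, as Lemma 2 requires. It follows that the schedule $D$ and the overwhelming events are independent of the message and of the random functions.

The destination learns $D$ from the reports. It can then compute the final state that each message would have produced. It declares the unique matching message, if there is one.

**Lemma 3.** *Given a schedule satisfying (14), two distinct messages produce the same final state at the destination with probability at most*

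$$\exp\Big(-\min_{\pi\text{ tight}}\pi[D]+O(H)\Big).$$

*Proof.* Let $\tau_u$ be the first time at which the two states of node $u$ differ, capped at $N$. Once different, they remain different. The source has $\tau_u=0$, and confusion requires $\tau_u=N$ at the destination.

Fix such a vector $\tau$. The sets $\{u:\tau_u<t\}$ form a sweep $\pi$. Consider a link $e=(u,v)$ with $\tau_u<\tau_v$. Every bit with

$$k_e^+(\tau_u)<i\le k_e^-(\tau_v-1)$$

must be generated from different states and still agree for the two messages. Expose the bits in order of generation. Each such requirement has conditional probability at most $1/2$. Hence this vector $\tau$ has probability at most $\exp(-\pi[D]+O(H))$.

Now replace each non-minimum cut of $\pi$ by the latest earlier minimum cut in its chain. If there is no earlier one, use the first later one. If the chain contains none, use one fixed minimum cut throughout. This produces a tight sweep.

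By (14), a replacement lasting $t$ slots increases the value by at most $-ct+Kh(1+t/L)\le Kh$. There are at most $|\mathcal V|$ replacements. Summing over the at most $(N+1)^{|\mathcal V|}$ vectors $\tau$ proves the lemma. ∎

### D. Lower bound derivation

Take $M=\lfloor\exp(nC^*+r\sqrt n)\rfloor$, and regard $\rho_e$ as a step function of time. Lemma 3, (13) and a union bound over messages give

$$\Pr[\hat U\ne U]\le\Pr\Big[\min_{\pi\text{ tight}}\pi[w-\rho]\le r\sqrt n+Kn_0\Big]+o(1).\tag{15}$$

It remains to choose the reserves.

**1) No reserves.** Take $\rho=0$. By Lemma 1, the right side of (15) tends to $\Pr[\Xi(0)\le r]$.

**2) All $\beta_e=\infty$.** We choose reserves that make every advance of the cut expensive.

Fix a maximum flow with acyclic support. Number the links of its support by distinct positive integers that increase along directed paths. Give the link numbered $i$ the weight $\omega_e=2^i$, and give all other links weight zero. We claim that minimum cuts $A\subset A'$ with $\partial A\ne\partial A'$ satisfy

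$$\sum_{e\in\partial A'}\omega_e\ge1+\sum_{e\in\partial A}\omega_e.\tag{16}$$

Every critical link lies on a flow path, and each flow path leaves each minimum cut exactly once. So a link of $\partial A\setminus\partial A'$ is followed on its path by a link of $\partial A'\setminus\partial A$. The highest numbered link in the symmetric difference therefore belongs to $\partial A'$. This proves (16).

For a constant $\kappa$, put

$$\rho_e(k)=\kappa\,\omega_e\sqrt n\,\min\{k/F,\,1-k/F\}.$$

This satisfies (11) for large $n$. Summation by parts and (16) give

$$\pi[-\rho]\ge\kappa\sqrt n\sum_{i:\ \partial A_i\ne\partial A_{i+1}}\min\{t_i/N,\,1-t_i/N\}-O(h).$$

By Lemma 1, the upper limit of (15) is at most $\Pr[\Xi^{(\kappa)}\le r]$, where

$$\Xi^{(\kappa)}=\min_{\pi\text{ tight}}\Big\{\pi[G]+\kappa\sum_{i:\ \partial A_i\ne\partial A_{i+1}}\min\{t_i,1-t_i\}\Big\}.$$

For each realization of $G$, a minimizing sweep changes its link set only within $O(1/\kappa)$ of the endpoints. By continuity of the paths, $\Xi^{(\kappa)}$ tends to (6) as $\kappa\to\infty$.

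**3) Directed paths.** Suppose the path has $m$ links. Number its critical links $j=1,\dots,m'$ in order. The other links keep no reserve.

Put $x_j(k)=\lfloor w_j(kL)\rfloor$ and $b_j=\lfloor\lambda_j(B_j-2H)\rfloor$, allowing $b_j=\infty$. With $d_0\equiv\infty$ and $g_j(0)=0$, define

$$g_j(k)=\min\{g_j(k-1)+x_j(k)-x_j(k-1),\ d_{j-1}(k)+b_j\},$$

$$d_j(k)=\min\{g_j(k),\ d_{j-1}(k)\}.\tag{17}$$

Choose $\rho_j(k)=(g_j-d_j)\big((k-m)^+\big)$. In words, a link that is ahead of its data supply stores its advantage as energy, until its buffer is full.

This policy is causal. Transmitter $j$ knows $w_j$ from its arrivals, inputs and feedback. The integer $d_{j-1}(k)$ travels in the headers, one hop per frame.

We also have $0\le g_j-d_j\le b_j$. By induction, the increments of $g_j$ and $d_j$ are bounded by the largest absolute increment of the $x_i$. That is at most $(2+\max_i\lambda_i)h$, whatever the value of $K_0$. So (11) holds.

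By (17), $x_j-g_j$ is nondecreasing and $d_j\le d_{j-1}$. Let a tight sweep use links $j_1<\dots<j_p$, and put $k_i=\lfloor t_i/L\rfloor$. Since $w_j-\rho_j=(x_j-g_j)+d_j+O(h)$,

$$\pi[w-\rho]\ge\sum_{i=1}^p\big(d_{j_i}(k_i)-d_{j_i}(k_{i-1})\big)-O(h)\ge d_{m'}(F)-O(h).$$

Unrolling (17) gives

$$g_j(k)=\min\Big\{x_j(k),\ \min_{1\le l\le k}\big[d_{j-1}(l)+b_j+x_j(k)-x_j(l)\big]\Big\}.$$

Hence $d_{m'}(F)$ is the value of some tight sweep with tolls $b_j$, and so $d_{m'}(F)\ge\Xi_N-O(H)$. By Lemma 1, the upper limit of (15) is at most $\Pr[\Xi(\beta)\le r]$.

In each case, any $r$ below the claimed quantile gives an error probability at most some $\varepsilon'<\varepsilon$ for large $n$. Fix the shared randomness so that the average error is at most $\varepsilon'$. By Markov's inequality, at least a fraction $1-\varepsilon'/\varepsilon$ of the messages have error at most $\varepsilon$. Keeping only these costs $O(1)$ nats. This proves part 1 of Theorem 1. ∎

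## VI. Finite Blocklength Converse Bound

Consider any code, under average probability of error. Fix a sweep $\pi$. Let $\mathbb Q_\pi$ describe the same code when, in each slot, the output of every link $e$ leaving the current cut is replaced by an independent sample from $Q_e$. The likelihood ratio of the true law with respect to $\mathbb Q_\pi$ is $\exp\pi[J]$.

A node outside the current cut was outside all earlier cuts. It sees its own arrivals, replaced outputs, and outputs of links whose transmitters are also outside the cut. This includes its feedback. By induction on time, its observations are functions of arrivals, noises and replaced outputs only.

Under $\mathbb Q_\pi$, the message is therefore independent of $\hat U$ and the replaced outputs taken together. For any event $\mathcal A$ determined by those outputs,

$$\Pr[\hat U=U,\ \mathcal A,\ \pi[J]\le z]\le\frac{e^z}{M}\,\mathbb Q_\pi[\mathcal A].\tag{18}$$

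By (1), the energy spent on a link during $(s,t]$ is at most the harvest during that interval plus $B_e\mathbf 1\{s>0\}$. With (2), this gives

$$J_e(t)-J_e(s)\le C_e(t-s)+w_e(t)-w_e(s)+\lambda_eB_e\mathbf 1\{s>0\}.\tag{19}$$

Hence $\min_{\pi\text{ tight}}\pi[J]\le nC^*+\Xi_n$.

The minimizing sweep depends on the whole realization, but there are only $O(n^{|\mathcal V|})$ sweeps. A union bound in (18) gives

$$\Pr\big[\hat U=U,\ nC^*+\Xi_n\le\log M-(|\mathcal V|+1)\log n\big]=O(1/n).\tag{20}$$

Using feedback, a code could try to alter the variance of $w_e$. The next lemma shows that it cannot do so and still decode correctly.

**Lemma 4.** *If $\log M\ge nC^*-O(\sqrt n)$, then $\Pr[\hat U=U,\ \mathcal T_n^c]\to0$.*

*Proof.* Fix a critical link $e$. Let $\pi$ be the constant sweep at a minimum cut that $e$ leaves.

There is a function $\phi$ with $\mathbb E[\phi(Y)\mid X=x]=\nu_e(x)$. For a DMC this follows from independence of the rows. For AWGN, take $\phi(y)=\lambda^2(4y^2-4+2P^2)$. In both cases $\mathbb E_{Q_e}\phi=V_e^0$. Let

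$$\mathcal A=\Big\{\max_{t\le n}\Big|\sum_{s\le t}\phi(Y_{e,s})-tV_e^0\Big|>\tfrac12n^{4/5}\Big\}.$$

Bernstein's inequality gives $\mathbb Q_\pi[\mathcal A]\le2n\exp(-cn^{3/5})$.

On every link the expected energy spent is $O(n)$, so each $w_{e'}(n)$ has variance $O(n)$. By (19) and Chebyshev's inequality, $\pi[J]\le nC^*+n^{0.55}$ with probability tending to one. Applying (18) with this threshold gives $\Pr[\hat U=U,\mathcal A]\to0$.

The martingale $\sum_{s\le t}(\phi(Y_{e,s})-\nu_e(X_{e,s}))$ also has variance $O(n)$. By Doob's inequality, its absolute value stays below $n^{4/5}/2$ with probability tending to one. When it does, $\mathcal A^c$ implies (7) for $e$. A union bound over the critical links completes the proof. ∎

Suppose that codes with error at most $\varepsilon$ have $\log M\ge nC^*+r\sqrt n$ along a subsequence. For every $r'<r$, (20) and Lemmas 1 and 4 give

$$1-\varepsilon\le\limsup\Pr[\mathcal T_n,\ \Xi_n\ge r'\sqrt n]\le\Pr[\Xi(\beta)\ge r'].$$

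Thus $r\le r_\varepsilon(\beta)$. This proves part 2 of Theorem 1. ∎

## VII. Consequences and Numerical Values

### A. Chains of identical hops

For $m$ identical hops with a common toll $\beta$, (4) becomes

$$\Xi=\min_{\substack{p\ge1,\ j_1<\dots<j_p\\0=t_0\le\dots\le t_p=1}}\Big\{\sum_{i=1}^p\big(G_{j_i}(t_i)-G_{j_i}(t_{i-1})\big)+(p-1)\beta\Big\}.\tag{21}$$

**Corollary 1.** *For such a chain, under the assumptions of Theorem 1, expansion (5) holds with the following coefficient.*

1. *If $\beta=0$, then $r_\varepsilon/\sqrt V$ is the $\varepsilon$-quantile of the smallest eigenvalue of an $m\times m$ complex Hermitian matrix $\mathbf A$ with density proportional to $e^{-\operatorname{tr}\mathbf A^2/2}$.*
2. *If $\beta=\infty$, then $r_\varepsilon=\sqrt V\,\Phi^{-1}\big(1-(1-\varepsilon)^{1/m}\big)$.*
3. *For fixed $\varepsilon$ and $\beta$, as $m\to\infty$ after $n\to\infty$,*

$$-r_\varepsilon\sim\begin{cases}2\sqrt{mV},&\beta=0,\\[2pt] V\log m/(2\beta),&0<\beta<\infty,\\[2pt] \sqrt{2V\log m},&\beta=\infty.\end{cases}$$

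The proof is in Appendix B. Slack links always have $\beta=0$. Part 1 therefore covers a chain of ordinary binary symmetric channels with feedback and crossover probability $a\in(0,1/2)$. In that case $V=a(1-a)\log^2\frac{1-a}{a}$.

For two hops and $\beta=0$, the eigenvalue density gives

$$\Pr[\Xi\ge-x\sqrt V]=\Phi(x)^2-x\Phi'(x)\Phi(x)-\Phi'(x)^2 .$$

At $\varepsilon=0.1$ the limiting backoffs are as follows.

| Network | Backoff divided by $\sqrt{nV}$ |
|---|---|
| One hop | 1.28 |
| Two hops, $\beta=\infty$ | 1.63 |
| Two hops, $\beta=0$ | 2.23 |

### B. Effect of the harvesting variance

**Corollary 2.** *For $\varepsilon\le1/2$, the quantile $r_\varepsilon(\beta)$ is nonincreasing in each $\sigma_e^2$.*

*Proof.* As a function of the paths, $\Xi$ is concave and Lipschitz. Increasing the variances replaces $G$ by $G+G'$, where $G'$ is an independent centered Gaussian process.

Let $r$ be the new quantile, and put $\psi(g)=\Phi^{-1}(\Pr[\Xi(G+g)\ge r])$. Ehrhard's inequality [25] states that $\Phi^{-1}$ of a Gaussian measure is concave under Minkowski combinations of convex sets. So $\psi$ is concave. It is also locally bounded. Hence $\psi(g)\le\psi(0)+T(g)$ for some continuous linear functional $T$.

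Averaging over $G'$ gives

$$1-\varepsilon\le\Phi\Big(\psi(0)\big/\sqrt{1+\operatorname{Var}T(G')}\Big).$$

Since $\varepsilon\le1/2$, this forces $\Phi(\psi(0))\ge1-\varepsilon$. The old quantile is therefore at least $r$. ∎

## VIII. Discussion of Results and Conclusion

With link feedback, and in the cases of Theorem 1, the second-order rate is governed by a minimum cut in space and time. On one link, a buffer of size $n^{1/4+\gamma}$ is already as good as an infinite one at this order. In a chain of identical active hops, buffers still matter on the scale $\sqrt n$. They let a relay that is short of data store its unused transmission capacity as energy.

Several questions remain open here. For general graphs with intermediate or mixed tolls, we have only bounded the rate between $r_\varepsilon(0)$ and $r_\varepsilon(\beta)$. We have not treated interfering links, or links that share a buffer. Finally, the converse also applies without feedback, but the link codes depend on feedback. We do not claim (5) in its absence.

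## Appendix A: Proof of Lemma 1

Reveal each slot in two steps: first its arrivals and inputs, then its noises. Let $T$ be the first slot in which (7) fails. It is determined before the noise of that slot is revealed. From slot $T$ onwards, replace each $\xi_{e,t}$ by an independent $\mathcal N(0,V_e^0)$ variable. Call the resulting processes $\tilde w_e$.

These form a vector martingale. Its predictable covariance matrix is diagonal, with entries $tV_e+O(n^{4/5})$.

Before $T$ we have $\nu_e(X_{e,t})=O(n^{4/5})$ and $\sum_t\nu_e(X_{e,t})=O(n)$. On both kinds of link, $\mathbb E[\xi^4\mid X]\le K(1+\nu(X)^2)$. So the conditional fourth moments of the increments sum to $O(n^{9/5})=o(n^2)$. This implies the conditional Lindeberg condition.

Convergence of the predictable covariances and the Lindeberg condition give convergence to Brownian motion, by the martingale functional central limit theorem [26, Ch. VIII]. Finally, (4) is a minimum over finitely many chains of cuts. Each chain contributes a Lipschitz functional of the paths plus a toll that converges in $[0,\infty]$. The continuous mapping theorem gives the remaining assertions. ∎

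## Appendix B: Proof of Corollary 1

For $p$ independent standard Brownian motions $b_1,\dots,b_p$, the variable

$$\Gamma_p=\max_{0=t_0\le\dots\le t_p=1}\ \sum_{i=1}^p\big(b_i(t_i)-b_i(t_{i-1})\big)$$

has the law of the largest eigenvalue of the $p\times p$ GUE [16], [17]. Symmetry gives part 1. Part 2 follows from (6).

It is classical that $\Gamma_p/\sqrt p\to2$ in probability and that $\mathbb E\Gamma_p\le K\sqrt p$ [27]. This gives part 3 for $\beta=0$. The case $\beta=\infty$ follows from part 2.

Let $0<\beta<\infty$. Gaussian concentration gives $\Pr[\Gamma_p>K\sqrt p+x]\le e^{-x^2/2}$. Fix $\eta>0$ and take $x^2=2(1+\eta)p\log m$. Apply a union bound over $p$ and over the at most $m^p$ choices of hops in (21). With probability tending to one,

$$-\Xi\le\max_p\Big\{\sqrt{pV}\big(K+\sqrt{2(1+\eta)\log m}\big)-(p-1)\beta\Big\}\le(1+\eta+o(1))\frac{V\log m}{2\beta}.$$

For the opposite bound, take $p=\lceil V\log m/(2\beta^2)\rceil$. Divide $[0,1]$ into $p$ equal intervals, and form $p$ consecutive groups of $\lfloor m/p\rfloor$ hops. On interval $i$, use the hop of group $i$ with the smallest increment.

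The sum of these $p$ independent minima has mean $-(1+o(1))\sqrt{2pV\log m}$ and variance at most $V$. Adding the tolls gives $-\Xi\ge(1-o(1))V\log m/(2\beta)$ with probability tending to one. Letting $\eta\to0$ completes the proof. ∎

## References

[1] K. G. Shenoy and V. Sharma, "Finite blocklength analysis of energy harvesting channels," arXiv:1612.06844.

[2] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, 2012.

[3] R. Rajesh, V. Sharma and P. Viswanath, "Information capacity of an energy harvesting sensor node," arXiv:1212.3177.

[4] S. L. Fong, V. Y. F. Tan and J. Yang, "Non-asymptotic achievable rates for energy-harvesting channels using save-and-transmit," arXiv:1507.02444.

[5] S. L. Fong, V. Y. F. Tan and A. Özgür, "On achievable rates of AWGN energy-harvesting channels with block energy arrival and non-vanishing error probabilities," arXiv:1701.02088.

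[6] S. L. Fong, J. Yang and A. Yener, "Non-asymptotic achievable rates for Gaussian energy-harvesting channels: Best-effort and save-and-transmit," arXiv:1805.02829.

[7] D. Gündüz and B. Devillers, "Two-hop communication with energy harvesting," arXiv:1109.5484.

[8] O. Orhan and E. Erkip, "Energy harvesting two-hop communication networks," arXiv:1507.03165.

[9] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[10] L. Song, R. W. Yeung and N. Cai, "A separation theorem for single-source network coding," *IEEE Trans. Inf. Theory*, 2006.

[11] Y. H. Ling and J. Scarlett, "Multi-bit relaying over a tandem of channels," arXiv:2208.02003.

[12] V. Y. F. Tan, "Second-order asymptotics for the scalar Gaussian broadcast channel," arXiv:2611.01583.

[13] T. K. Dikaliotis, A. G. Dimakis, T. Ho and M. Effros, "On the delay of network coding over line networks," *Proc. IEEE ISIT*, 2009.

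[14] B. Haeupler, M. Kim and M. Médard, "Optimality of network coding with buffers," *Proc. IEEE ITW*, 2011.

[15] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

[16] Yu. Baryshnikov, "GUEs and queues," *Probab. Theory Related Fields*, 2001.

[17] J. Gravner, C. A. Tracy and H. Widom, "Limit theorems for height fluctuations in a class of discrete space and time growth models," *J. Stat. Phys.*, 2001.

[18] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[19] A. B. Wagner, N. V. Shende and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, 2020.

[20] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, 1966.

[21] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, 2006.

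[22] C. T. Li and A. El Gamal, "An efficient feedback coding scheme with low error probability for discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2015.

[23] O. Shayevitz and M. Feder, "A simple proof for the optimality of randomized posterior matching," *IEEE Trans. Inf. Theory*, 2016.

[24] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[25] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, 1983.

[26] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[27] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge University Press, 2010.
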